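\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{The Minimax Price of Restart Portfolios\\
under Trajectory-Local KL Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
CARP-KL adapts to an unknown Kurdyka--\L{}ojasiewicz (KL) description
$(\theta,c,\Delta)$ in stochastic weakly-convex optimization. It needs the KL
inequality only along the comparator's restart trajectory. Its guarantee loses
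a factor $(\log T)^{3\theta/(4\theta-1)}$ against the tuned rate, plus a
certification term. We determine the best possible factor when the inequality
holds along that trajectory for the whole horizon, the parameter ranges are
polynomial, and $c$ is bounded above. Up to constants, it is
$(\log T)^{2\theta/(4\theta-1)}$ for $\theta<3/4$ and
$(\log T)^{1/(8\theta-2)}$ for $\theta\ge3/4$. One algorithm attains both
factors with no additive term. In dimension polynomial in $T$, no randomized
algorithm improves them uniformly over any interval of exponents. The jump
occurs because $3/4$ is the exponent at which noisy subgradients become
accurate enough to rank candidates by objective value. For fixed $\theta>1/2$,
we also find the minimax rate when one of $K$ nearby starting points has a KL
trajectory. For large $K$, it is polynomially smaller than the guarantee given
by stationarity-based selection.
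\end{abstract}

\section{Introduction}

For a weakly convex objective, $T$ stochastic subgradient calls produce a point
whose Moreau gradient has size $O(T^{-1/4})$ \citep{dd}. If the Moreau envelope
obeys a KL inequality with exponent $\theta\in[1/2,1]$, tuned restarts improve
this to
\[
 T^{-\nu_\theta},\qquad \nu_\theta=\frac{\theta}{4\theta-1}
\]
\citep{erda}. Tuning requires a description $\kappa=(\theta,c,\Delta)$: the
exponent, the KL constant, and a bound on the initial gap.

\citet{carp} remove this requirement. Their method, CARP-KL, divides the budget
among $O(\log^3T)$ schedules and returns the output with the smallest estimated
Moreau gradient. Its hypothesis is weak, since the inequality has to hold only
on a region containing the trajectory with which the method is compared. Its
bound is $O((\log T)^{3\nu_\theta})$ times the tuned guarantee, plus
$O(\log^2T/\sqrt T)$. Their Appendix~F asks how much of this overhead is
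unavoidable.

We answer the question for polynomial parameter ranges with bounded $c$, with
the hypothesis imposed over the full horizon. The optimal factor is
\begin{equation}\label{eq:Lambda}
 \Lambda_T(\theta)=
 \begin{cases}
 (\log T)^{2\theta/(4\theta-1)},&1/2\le\theta<3/4,\\
 (\log T)^{1/(8\theta-2)},&3/4\le\theta\le1.
 \end{cases}
\end{equation}
At $\theta=3/4$, the power of the logarithm falls from $3/4$ to $1/4$.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \textbf{A lower bound for all algorithms.}
On every interval of exponents, every randomized method loses a factor of order
$\Lambda_T(\theta)$ against some valid description. The hard instances have
dimension polynomial in $T$.

\item \textbf{A matching algorithm.}
One method attains $\Lambda_T(\theta)$ for all $\theta$. It searches over $c$
at constant overhead. For $\theta\ge3/4$, it ranks candidates by line integrals
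of the oracle and gives a constant share of the budget to the winner.

\item \textbf{The minimax rate for $K$ starting points.}
Fix a description with $\theta>1/2$, and suppose it is valid from one of $K$
starts at mutual distance at most one. When $T/K$ exceeds a constant, the
minimax rate is $\min\{(K/T)^{\nu_\theta},K^{1/8}T^{-3/8}\}$ for $\theta<3/4$
and $K^{1/(16\theta-4)}T^{-\nu_\theta}$ otherwise.
\end{enumerate}

\section{Related Work and Positioning}

\paragraph{KL restarts and lower bounds.}
The closest work is \citet{carp}, whose schedules, grid, and stationarity
estimator we use. Those schedules build on \citet{erda}. Lower bounds for one
known description appear in \citet{masiha} and \citet{erda}. They concern the
tuned rate and do not give a cost of adaptation.

\paragraph{Adaptation and selection.}
\citet{gl} generate several candidates and validate their gradients on fresh
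samples. \citet{spectra} develop this approach for smooth composite problems
with unknown constants. In convex optimization, \citet{rg} and \citet{wg}
coordinate parallel restarts through observed objective decrease, and
\citet{ch} prove that an unknown distance or Lipschitz constant has a price.

\paragraph{Borrowed tools.}
Our hard instances contain probabilistic zero-chains in the sense of
\citet{arjevani}, which extend the chains of \citet{cdhs}. We hide the good
trajectory by the change of measure used for bandits \citep{auer}. The
selection routine is median elimination \citep{edmm}, analyzed in expectation.
Sampling a gradient at a random point of a segment to measure a difference of
values is a known device; see \citet{cmo}. The outer search is a doubling
scheme in the spirit of \citet{lsz}.

\paragraph{Positioning.}
To our knowledge, neither a lower bound on the overhead in the model of
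\citet{carp} nor the transition at $3/4$ was known. The main new construction
joins $K$ chains into one objective so that progress on one chain is useless on
the others. Its weak-convexity and oracle constants do not depend on $K$.

\section{Setting and Why the Exponent $3/4$ Matters}\label{sec:setting}

Let $X$ be a closed convex subset of a Euclidean space. Let $f=g+\iota_X$,
where $g$ is proper, lower semicontinuous, and $\rho$-weakly convex, and let
$f^\star=\inf f>-\infty$. On $X$, the oracle satisfies
\[
 \E G(x,\xi)\in\partial g(x),\qquad \E\|G(x,\xi)\|^2\le L^2.
\]
Algorithms may be randomized and adaptive. They know $X,\rho,L,T$ and a start
$x_0$, and their queries and output lie in $X$. Put
\[
 F(x)=\min_{z}\{f(z)+\rho\|z-x\|^2\},\qquad S(x)=\|\nabla F(x)\|.
\]
Writing $x'$ for the minimizer, we have $S(x)=2\rho\|x-x'\|$,
$\nabla F(x)\in\partial f(x')$, and
\begin{equation}\label{eq:F}
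 F(x)=f(x')+S(x)^2/(4\rho).
\end{equation}

\paragraph{Schedules and grid.}
For $\kappa=(\theta,c,\Delta)$, write $p=p_\theta=4\theta-1$ and
\begin{equation}\label{eq:schedule}
 D_k=\Delta e^{-k/(4\theta)},\qquad
 t_k=\lceil16e\rho L^2c^{-4}D_k^{-p}\rceil,\qquad
 \alpha_k=\sqrt{\frac{D_k}{\rho L^2(t_k+1)}}.
\end{equation}
Stage $k=0,1,\dots$ takes $t_k$ projected subgradient steps of size $\alpha_k$.
It passes on one of its $t_k+1$ iterates, chosen uniformly. A run \emph{with
cap $n$} executes as many complete stages as $n$ calls allow.

Fix $c_+,r_c,r_\Delta>0$. The declared ranges are
\[
 \theta\in[1/2,1],\qquad c\in[c_+T^{-r_c},c_+],\qquad
 \Delta\in[T^{-r_\Delta},1].
\]
Let $\mu=\lceil\log(eT)\rceil$. The product grid $\mathcal G_T$ uses the values
$\theta=1/2+j/\mu$, $c=2^jc_+T^{-r_c}$, and $\Delta=2^jT^{-r_\Delta}$ in these
ranges, together with $\theta=1$ and $\Delta=1$. The \emph{neighbor} of
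$\kappa$ rounds $\theta$ and $\Delta$ up and $c$ down. A grid point is its own
neighbor.

\begin{definition}[Validity]\label{def:valid}
A description in the declared ranges is \emph{valid} if
$0<F(x_0)-f^\star\le\Delta$ and
\begin{equation}\label{eq:KL}
 S(x)\ge c\,(F(x)-f^\star)^\theta
\end{equation}
on a set that almost surely contains every iterate of its neighbor's run with
cap $T$.
\end{definition}

This is the common-region condition of \citet{carp}, imposed up to the full
horizon. Their proof uses it only up to a smaller cap. Our lower bound
therefore also holds under that weaker reading, whereas our upper bound uses
the longer run.

\paragraph{Comparator.}
Let $A_\kappa=16e\rho L^2c^{-4}\Delta^{-p}$. As in \citet{carp}, $\kappa$ is
\emph{affordable} if
$16e^{4r_\Delta}(1+A_\kappa)\le\lfloor T/(2|\mathcal G_T|)\rfloor$, and its
tuned guarantee is
\[
 \cR_T(\kappa)=e^{1/4}c\Delta^\theta
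 \Bigl[1+\frac{(e^{1-1/(4\theta)}-1)T}{1+A_\kappa}\Bigr]^{-\nu_\theta}.
\]
Unless stated otherwise, constants in $O$, $\lesssim$, and $\asymp$ depend only
on $(\rho,L,c_+,r_c,r_\Delta)$. Define
\[
 u_n(\kappa)=(c^4n)^{-1/p}.
\]
Since $A_\kappa\gtrsim1$, every affordable description satisfies
\begin{equation}\label{eq:bench}
 \cR_T(\kappa)\asymp c^{-1/p}T^{-\nu_\theta}=(u_T(\kappa)/T)^{1/4}.
\end{equation}

\subsection{Why the exponent $3/4$ matters}

The following heuristic predicts the results. A point with gap $H$ can be
turned into a point with $S\approx(H/B)^{1/4}$ using $B$ calls. Give each of
$K$ candidates $n=T/K$ calls, so that the valid one reaches gap $u_n$. If we
cannot identify it, we must refine every candidate, which gives
$(Ku_n/T)^{1/4}$. If we can find a candidate of comparable height, we can
refine it alone, which gives $(u_n/T)^{1/4}$. Over a bounded distance, $n$
noisy subgradients measure a height difference to accuracy $n^{-1/2}$. This
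resolves $u_n\approx n^{-1/(4\theta-1)}$ precisely when $\theta\ge3/4$.

\section{A Level-Search Portfolio}\label{sec:alg}

We use two estimators. First, $q$ calls estimate $S(x)$ with root-mean-square
error $O(q^{-1/2})$, and $S\le4L$ on $X$ \citep[Appendix~D]{carp}. Second, for
$t$ uniform on $[0,1]$,
\[
 \langle G(x_0+t(x-x_0),\xi),\,x-x_0\rangle
\]
has mean $g(x)-g(x_0)$. Indeed, on the segment, $g$ is finite, lower
semicontinuous, and convex up to a quadratic, hence absolutely continuous. An
average of $q$ samples has root-mean-square error at most
$L\|x-x_0\|/\sqrt q$.

To \emph{select with effort $n$} from a list, proceed in rounds $r=0,1,\dots$
until one point remains. In round $r$, estimate each survivor's score with
$\lceil n(3/2)^r\rceil$ fresh calls and keep the lower half, rounded up.

\paragraph{One trial.}
A trial receives a list $\cL$ of at most $3W$ runs, a budget $B$, and a target
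$\delta$. Set $n=\lfloor B/W\rfloor$ and $U=\delta^4B$. To \emph{polish} a
point, take $\lceil B\rceil$ projected subgradient steps of size $\delta^2$ and
return a uniform iterate. The constants $C_1,C_2$ below are fixed in
Appendix~\ref{app:upper}.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item Execute each run in $\cL$ with cap $n$.
\item Select an output by the score $S$, with effort $n$.
\item Among the outputs within distance $C_1U\sqrt n$ of $x_0$, select one by
the score $g(\cdot)-g(x_0)$, with effort $n$, and polish it.
\item Polish $x_0$.
\item Among the points from Steps 2--4, select one by the score $S$, with
effort $B$, and return it.
\end{enumerate}
Steps 1--3 are skipped if $n=0$, as is any selection from an empty list.

\paragraph{Levels.}
Let $W\asymp\log^2T$ be the number of grid pairs $(\theta,\Delta)$. For
$\kappa\in\mathcal G_T$, set
\begin{equation}\label{eq:tau}
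 H(\kappa)=\begin{cases}Wu_{T/W}(\kappa),&\theta<3/4,\\
 u_{T/W}(\kappa),&\theta\ge3/4,\end{cases}
 \qquad \tau(\kappa)=(H(\kappa)/T)^{1/4}.
\end{equation}
For integers $\ell\ge0$ with $4^\ell\le T/\log T$, let $\cL_\ell$ contain the
schedules with $2^{-\ell-1}<\tau(\kappa)\le2^{-\ell}$. Doubling $c$ divides
$\tau$ by $2^{1/p}\ge2^{1/3}$, so $|\cL_\ell|\le3W$.

\paragraph{The search.}
Put $B_{\ell,m}=T4^{m-\ell}$. The algorithm has phases $m=0,1,\dots$, up to the
largest level, and each phase has sweeps $r=0,1,\dots$. A sweep performs a fresh
trial $(\cL_\ell,B_{\ell,m},2^{-m})$ for each level $\ell\ge m$ with
$B_{\ell,m}\le4^r$. After each trial, a median of $O(\log T)$ estimates measures
$S$ at the returned point to within $2^{-m}$, with failure probability
$T^{-2}$. If the measurement is at most $(C_2+1)2^{-m}$, the point is stored and
the next phase begins. The algorithm halts after at most $T$ calls. It returns
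the last stored point, or $x_0$ if there is none.

\section{Main Results}

The first proposition controls the value and position of a valid candidate, in
addition to its stationarity. It is proved in Appendix~\ref{app:run}.

\begin{proposition}[A valid run]\label{prop:run}
Run $\kappa=(\theta,c,\Delta)$ from $x_0$ with cap $n\ge t_0$, where $c\le c_+$
and $F(x_0)-f^\star\le\Delta\le1$. Suppose a KL inequality with exponent
$\theta'\in[1/2,\theta]$ and constant $c'\ge c$ holds at all iterates. Then the
output $x$ satisfies
\[
 \E S(x)\lesssim\Bigl(\frac{u_n}{n}\Bigr)^{1/4},\quad
 \E f(x)-f^\star\lesssim u_n,\quad
 \E\|x-x_0\|\lesssim
 \begin{cases}1/c,&\theta<3/4,\\u_n\sqrt n,&\theta\ge3/4.\end{cases}
\]
\end{proposition}

Both lower bounds come from one family, constructed in
Appendix~\ref{app:hard}.

\begin{proposition}[Hard family]\label{prop:hard}
There is $c_0\in(0,1)$, depending only on $(\rho,L)$, with the following
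property. Let $1\le K\le T$ and $n=T/K$, and suppose
\begin{equation}\label{eq:param}
 nu\ge4,\quad \Bigl(\frac un\Bigr)^{1/4}\le\gamma\le\frac R4\le\frac14,\quad
 u+w\le\frac{\gamma R}{16},\quad 0\le w\le\frac{R}{80\sqrt n}.
\end{equation}
There is a polytope $X$ of dimension polynomial in $T$, with points $(s,y,v)$
where $s\in\R$ and $y\in\R^K$, and a family of instances on $X$ as follows.
Each instance has a distinguished index $J\in\{1,\dots,K\}$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We have $f^\star=0$ and $f\le\gamma R$ on $X$. Inequality \eqref{eq:KL}
holds on
\[
 \cV_J=\{x\in X:\ s\le R/2\ \text{ or }\ |y_J|\ge\gamma+4\|y_{-J}\|\}
\]
for all $\theta\in[1/2,1]$ and $c>0$ such that
\begin{equation}\label{eq:KLcond}
 c(\gamma R)^\theta\le c_0\gamma,\qquad cu^\theta\le c_0(u/n)^{1/4}.
\end{equation}
\item Projected subgradient steps of any size preserve
$\{x\in X:y_{-J}=0,\ |y_J|\ge\gamma\}$.
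\item For every algorithm making $T$ calls, there is an instance on which, with
probability at least $1/2$,
\[
 S(\widehat x)\gtrsim\bigl(\min\{Ku,\,u+w\}/T\bigr)^{1/4}.
\]
\end{enumerate}
\end{proposition}

\begin{theorem}[Unavoidable overhead]\label{thm:lower}
In the setting of Section~\ref{sec:setting}, let $I\subset[1/2,1]$ be an
interval of positive length. There is $c_I>0$ such that the following holds for
all large $T$. For every algorithm making $T$ calls, there are an instance of
dimension polynomial in $T$ and a valid affordable $\kappa\in\mathcal G_T$ with
$\theta\in I$ such that
\[
 \Prob\bigl(S(\widehat x)\ge c_I\,\Lambda_T(\theta)\,\cR_T(\kappa)\bigr)
 \ge\tfrac12 .
\]
\end{theorem}

\begin{theorem}[Matching oracle inequality]\label{thm:upper}
In the setting of Section~\ref{sec:setting}, for all large $T$, the
level-search portfolio makes at most $T$ calls and satisfies
\[
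 \E S(\widehat x)\lesssim\Lambda_T(\theta)\,\cR_T(\kappa)
\]
on every instance, for every valid affordable $\kappa$.
\end{theorem}

\paragraph{Portfolios of starting points.}
The same transition occurs without a grid. Fix a known $\kappa$ and give the
algorithm $K$ points of $X$ at mutual distance at most one. At least one of
them has envelope gap at most $\Delta$, and \eqref{eq:KL} holds almost surely
along the run of $\kappa$ from that point with cap $T$. Let $\mathfrak M(K,T)$
be the minimax value of $\E S(\widehat x)$ over such problems in all
dimensions.

\begin{theorem}[Minimax multistart rate]\label{thm:multi}
Fix $\theta\in(1/2,1]$, $c>0$, and $\Delta\in(0,1]$. There is $n_0$ such that,
for $1\le K\le T/n_0$,
\[
 \mathfrak M(K,T)\asymp
 \begin{cases}
 \min\{(K/T)^{\nu_\theta},\ K^{1/8}T^{-3/8}\},&\theta<3/4,\\
 K^{1/(16\theta-4)}\,T^{-\nu_\theta},&\theta\ge3/4.
 \end{cases}
\]
Here $n_0$ and the implied constants depend only on $(\rho,L,\kappa)$.
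\end{theorem}

Equal sharing followed by stationarity-based selection guarantees
$(K/T)^{\nu_\theta}$. For $\theta<3/4$, this has the optimal order exactly when
$K\lesssim T^{(3-4\theta)/(4\theta+1)}$. For $\theta\ge3/4$, it is too large by
a factor $K^{1/4}$.

\section{Proof Ideas and Rate Comparison}

The hard objective slopes from the center of a cross-polytope toward its
vertices. Each coordinate axis is an \emph{arm}. It ends in a fast chain of
height $u$ that takes about $T/K$ calls to cross. In arm $J$, this chain
continues to the minimum. In the other arms, only a slow chain of height
$H\asymp\min\{Ku,u+w\}$ remains, and crossing it takes more than $T$ calls. Arm
$J$ also lies lower by $w$, an offset too small to detect with $T/K$ calls.

Each arm needs its own slow chain, switched off when the arm is left. With a
shared chain, an algorithm could descend a little and then visit every arm to
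see which one reaches the minimum. For Theorem~\ref{thm:lower}, we add
zero-mean noise near the center that sends $K\asymp\log^2T$ grid schedules into
different arms.

For the upper bound, schedules that promise very different accuracies need not
receive equal budgets. A more ambitious promise can be checked at a given
target with geometrically fewer calls. Only the $O(\log^2T)$ schedules of one
level compete, and Proposition~\ref{prop:run} shows when their heights can be
compared. The resulting powers of $\log T$ multiplying $T^{-\nu_\theta}$ are:
\begin{center}
\begin{tabular}{lccccc}
\toprule
$\theta$&$1/2$&$2/3$&just below $3/4$&$3/4$&$1$\\
\midrule
CARP-KL bound&$2$&$6/5$&$9/8$&$9/8$&$1$\\
$\Lambda_T$&$1$&$4/5$&$3/4$&$1/4$&$1/6$\\
\bottomrule
\end{tabular}
\end{center}

\section{Limitations and Conclusion}

The lower bounds use high dimension, noise controlled only in second moment,
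and the locality of Definition~\ref{def:valid}. They give no adaptation cost
for objectives that satisfy KL on all of $X$. Theorem~\ref{thm:lower} concerns
guarantees uniform over the declared ranges, and its hard description varies
with $T$. Its oracle reacts to the exact step sizes of the grid, which the
model permits but which is adversarial. Theorem~\ref{thm:multi} has a fixed
description and uses no such reaction. We do not treat ranges in which $c$
grows with $T$.

Within this scope, the overhead is determined up to constants. It cannot be
removed, and it is smaller than the CARP-KL bound at every exponent. From
$\theta=3/4$ onward, the optimal rate is reached by ranking candidates by
objective value, although the oracle never returns one.

\appendix
\section*{Supplementary Analysis}

\section{Value and Position of a Valid Run}\label{app:run}

This appendix proves Proposition~\ref{prop:run}.

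\subsection{One stage}

We follow \citet{dd}, retaining the term $f-F$. For a step of size $\alpha$
from $x$ to $x^+$, we have $F(x^+)\le f(x')+\rho\|x^+-x'\|^2$. Weak convexity
gives
\[
 \langle\E G(x,\xi),x-x'\rangle\ge f(x)-F(x)+\tfrac\rho2\|x-x'\|^2.
\]
Since projection is nonexpansive,
\[
 \E F(x^+)\le F(x)-\alpha\bigl[2\rho(f(x)-F(x))+S(x)^2/4\bigr]
 +\rho L^2\alpha^2.
\]
Strong convexity of the proximal problem gives $2\rho(f-F)\ge S^2/4$.
Telescope over $t+1$ steps, the last of which is only imagined. For $x$ uniform
among the iterates $z_0,\dots,z_t$, this yields
\begin{equation}\label{eq:stage}
 \max\bigl\{\tfrac12\E S(x)^2,\ 2\rho\,\E[f(x)-F(x)]\bigr\}
 \le\frac{\E F(z_0)-f^\star}{\alpha(t+1)}+\rho L^2\alpha .
\end{equation}

\subsection{Stationarity and value}

Because $c\le c_+$ and $D_k\le1$,
\[
 t_k\asymp c^{-4}D_k^{-p},\qquad
 \alpha_k\asymp c^2D_k^{2\theta}\lesssim D_k.
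\]
We repeat the induction of \citet{carp}. Suppose stage $k$ starts with expected
envelope gap at most $D_k$. By \eqref{eq:stage} and \eqref{eq:schedule}, its
output $x$ has
$\E S(x)^2\le4\rho L^2\alpha_k\le c^2D_{k+1}^{2\theta}$. The KL inequality and
Jensen's inequality then give
\[
 c'(\E F(x)-f^\star)^{\theta'}\le cD_{k+1}^\theta\le c'D_{k+1}^{\theta'},
\]
which closes the induction. Also $\E[f(x)-F(x)]\le L^2\alpha_k\lesssim D_k$.

Up to constants, the stage lengths grow geometrically with ratio in
$[e^{1/2},e^{3/4}]$. The last completed stage therefore has $t_k\asymp n$,
$D_k\asymp u_n$, and $\alpha_k\asymp\sqrt{u_n/n}$. The first two bounds follow.

\subsection{Distance traveled}

Consider stage $k$, with iterates $z_i$, and write $\alpha=\alpha_k$. Condition
on $z_j$ and let $d_i=\E\|z_{j+i}-z_j'\|^2$. The vector $\nabla F(z_j)$ lies in
$\partial f(z_j')$, so weak convexity gives
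\[
 \langle\E G(z,\xi),z-z_j'\rangle\ge-S(z_j)\|z-z_j'\|-\rho\|z-z_j'\|^2
 \qquad(z\in X).
\]
Hence $d_{i+1}\le(1+3\rho\alpha)d_i+\alpha S(z_j)^2/\rho+\alpha^2L^2$. Put
$m=\lceil1/\alpha\rceil$, so that $m\alpha\lesssim1$. Iterating and removing
the conditioning,
\[
 \E\|z_{j+i}-z_j\|\lesssim e_j:=\E S(z_j)+\sqrt\alpha\qquad(0\le i\le m).
\]
By \eqref{eq:stage}, $\sum_{j\le t_k}e_j\lesssim(t_k+1)\sqrt\alpha$. Some
residue class modulo $m$ contributes at most a fraction $1/m$ of this sum. Cut
the trajectory at the indices of that class. By \eqref{eq:F},
$e_0\lesssim\sqrt{D_k}$. Thus, for every $i\le t_k$,
\[
 \E\|z_i-z_0\|\lesssim\sqrt{D_k}+(t_k+1)\alpha^{3/2}\lesssim D_k^{1-\theta}/c .
\]
It remains to sum over stages, using $\sum_kD_k^{1/4}\lesssim1$. If
$\theta<3/4$, then $D_k^{1-\theta}\le D_k^{1/4}$. If $\theta\ge3/4$, then
$D_k\gtrsim u_n$ gives
\[
 D_k^{1-\theta}=D_k^{\theta-1/2}D_k^{3/2-2\theta}
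 \lesssim D_k^{1/4}u_n^{3/2-2\theta}=D_k^{1/4}c^2u_n\sqrt n .
\]
Both distance bounds follow. \qed

\section{Selection and the Upper Bounds}\label{app:upper}

\subsection{Selection and trials}

\begin{lemma}\label{lem:select}
Suppose each of $K$ scores can be estimated from $q$ calls with mean absolute
error at most $\sigma/\sqrt q$. Selection with effort $n\ge1$ uses at most
$16Kn$ calls. The expected selected score exceeds the minimum by at most
$17\sigma/\sqrt n$.
\end{lemma}

\begin{proof}
An executed round $r$ has at most $2K2^{-r}$ points, each using at most
$2n(3/2)^r$ calls. Summing gives the cost.

Let $e_i$ be the absolute errors in a round, and let $*$ be its best point. If
$*$ is eliminated, the score of each survivor $i$ exceeds that of $*$ by at
most $e_*+e_i$. At least half the points survive. The minimum score therefore
rises by at most $e_*$ plus twice the average error. The expectation of this
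quantity is at most $3\sigma n^{-1/2}(2/3)^{r/2}$. Sum over $r$.
\end{proof}

\begin{lemma}\label{lem:trial}
For every $C$ there are $C_1,C_2$ with the following property. A trial with
$\delta\le1$ and $B\ge\delta^{-2}$ uses $O(B)$ calls. It returns a point with
$S\le C_2\delta$ with probability at least $9/10$ in each of these cases:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $F(x_0)-f^\star\le CU$;
\item $n\ge1$ and some run has output $x$ with $\E S(x)+n^{-1/2}\le C\delta$;
\item $n\ge1$ and some run has output $x$ with
$\E[f(x)-f^\star+\|x-x_0\|/\sqrt n]\le CU$.
\end{enumerate}
\end{lemma}

\begin{proof}
The cost follows from Lemma~\ref{lem:select}. By \eqref{eq:stage}, polishing a
point of expected envelope gap $O(U)$ gives $\E S^2=O(\delta^2)$. Thus Step~4
has $\E S=O(\delta)$ in case (a). By Lemma~\ref{lem:select}, so does Step~2 in
case (b).

In case (c), take $C_1=100C$. With probability at least $0.99$, the point $x$
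enters the selection in Step~3 and $f(x)-f^\star\le C_1U$. Condition on this
event and apply Lemma~\ref{lem:select} with $\sigma=LC_1U\sqrt n$. The selected
point has expected objective gap $O(U)$. Since $F\le f$, Step~3 has
$\E S=O(\delta)$.

Step~5 adds $O(B^{-1/2})=O(\delta)$ in expectation. Markov's inequality
finishes the proof.
\end{proof}

\subsection{The search over levels}

\begin{lemma}\label{lem:search}
Suppose that, for some level $\ell$, all trials $(\cL_\ell,B_{\ell,m},2^{-m})$
with $0\le m\le\ell$ have the success probability in Lemma~\ref{lem:trial}.
Then $\E S(\widehat x)\lesssim2^{-\ell}$.
\end{lemma}

\begin{proof}
A measurement in phase $m$ costs $O(4^m\log T)$ calls, and every trial budget
in that phase is at least $4^m\log T$. The budgets in a sweep form a geometric
sequence, so sweep $r$ costs $O(4^r)$.

Ignore the cutoff at $T$ calls for the moment, and let $m\le\ell$. Each sweep
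with $4^r\ge B_{\ell,m}$ ends the phase with conditional probability at least
$9/10-T^{-2}\ge7/8$. Since $\sum_i(4/8)^i<\infty$, phase $m$ has expected cost
$O(B_{\ell,m})$. The same bound holds for phases $0,\dots,m$ together. By
Markov's inequality, phase $m$ is unfinished at the cutoff with probability
$O(4^{m-\ell})$.

With probability at least $1-1/T$, all completed measurements are accurate. On
this event, finishing phase $m$ implies $S(\widehat x)\le(C_2+2)2^{-m}$. Using
$S\le4L$ otherwise,
\[
 \E S(\widehat x)\lesssim2^{-\ell}+\sum_{m=0}^{\ell}2^{-m}4^{m-\ell}+\frac1T
 \lesssim2^{-\ell}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Passing to the grid neighbor does not increase $\Lambda_T$. It changes
$c^{-1/p}T^{-\nu_\theta}$ by a bounded factor, because $|\log c|=O(\log T)$ and
the exponent mesh is $1/\mu$. Let $\kappa$ now denote the neighbor.
Proposition~\ref{prop:run} applies to its runs, and
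\[
 \tau(\kappa)\asymp\Lambda_T(\theta)\,c^{-1/p}T^{-\nu_\theta}.
\]
By \eqref{eq:bench}, it suffices to prove
$\E S(\widehat x)\lesssim\tau(\kappa)$. This is trivial if $\tau(\kappa)>1$.
Otherwise $\kappa$ belongs to some level $\ell$, because
$\tau(\kappa)^2\gtrsim\log^2T/T$.

Fix $m\le\ell$, and put $B=B_{\ell,m}$ and $\delta=2^{-m}$. Then
\begin{equation}\label{eq:U}
 U=2^{-4\ell}T^2/B\ge(T/B)H(\kappa),\qquad u_{B/W}\le(T/B)u_{T/W}.
\end{equation}
In particular $u_{B/W}\le U$. There are three cases.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item If $n<t_0$, then $B/W\lesssim c^{-4}\Delta^{-p}$. Thus
$\Delta\lesssim u_{B/W}$, and (a) of Lemma~\ref{lem:trial} holds.
\item If $n\ge t_0$ and $\theta<3/4$, then
$u_n/n\lesssim Wu_{B/W}/B\le\delta^4$. Since $u_n\gtrsim1/n$,
Proposition~\ref{prop:run} gives (b).
\item If $n\ge t_0$ and $\theta\ge3/4$, Proposition~\ref{prop:run} gives (c).
\end{itemize}
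The constant $C$ is uniform over the grid, which fixes $C_1$ and $C_2$. Apply
Lemma~\ref{lem:search}. \qed

\subsection{Upper bound in Theorem~\ref{thm:multi}}

The claimed rate is of order $\tau=(H/T)^{1/4}$, where
\begin{equation}\label{eq:multiH}
 H=\min\{Ku_{T/K},\ u_{T/K}+\sqrt{K/T}\}.
\end{equation}
Take $c_+=c$ and $W=K$, and let $x_0$ be any of the starts. Place all $K$ runs
in the level containing $\tau$, and leave the other levels empty. This level
exists for large $n_0$, because $T^{-\nu_\theta}\lesssim\tau\lesssim T^{-1/4}$
and $\nu_\theta<1/2$. As in \eqref{eq:U},
\[
 U\ge\min\{Ku_{B/K},\ u_{B/K}+\sqrt{K/B}\}.
\]
If $n<t_0$, then $U\gtrsim1$ and $F(x_0)-f^\star\le\Delta+4L$, so (a) holds.
Otherwise, Proposition~\ref{prop:run} gives (b) when the first term is the
smaller one. It gives (c) when the second is, since the valid output has
$\E\|x-x_0\|\lesssim1+u_n\sqrt n$. Apply Lemma~\ref{lem:search}. \qed

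\section{The Hard Family}\label{app:hard}

This appendix proves Proposition~\ref{prop:hard}.

\subsection{Objective}

Set
\[
 H=\min\{Ku,\,w+u/2\},\quad N=\lceil\sqrt{80nu}\rceil,\quad
 M=\lceil\sqrt{320TH}\rceil,
\]
and let $a=\sqrt{u/N}$ and $\varepsilon=\sqrt{H/M}$. By \eqref{eq:param},
$N\ge16$, $H\le\gamma R/16$, and
\begin{equation}\label{eq:scales}
 \frac{u}{320n}\le a^4\le\frac{u}{80n},\qquad
 \frac{H}{1280T}\le\varepsilon^4\le\frac{H}{320T},\qquad
 \varepsilon\le a\le\gamma.
\end{equation}
Let $\psi(t)=(2t-1)_+^2$. Define the gates $\chi_j(y)=\psi(|y_j|/R)$ for
$1\le j\le K$, and $\chi_0=1-\sum_{j\ge1}\chi_j$. When $\|y\|_1\le R$, at most
one arm has $|y_j|>R/2$. The gates are then nonnegative and sum to one.

The variable $v$ has $2K+1$ blocks $v_b\in\R^d$, with these parameters:
\begin{center}
\begin{tabular}{lccc}
\toprule
block $b$&scale $a_b$&length $N_b$&gate $\chi_b$\\
\midrule
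central slow block ($b=0$)&$\varepsilon$&$M$&$\chi_0$\\
slow block of arm $j$&$\varepsilon$&$M$&$\chi_j$\\
fast block of arm $j\ne J$&$a$&$N$&$\chi_j$\\
fast block of arm $J$&$a$&$2N$&$\chi_J$\\
\bottomrule
\end{tabular}
\end{center}
Put $Q=2N+M$ and $d=Q+20(T+1)(2K+1)Q^2$. The feasible set is
\[
 X=[0,R]\times\{y:\|y\|_1\le R\}\times
 \prod_b\{v_b\in[0,a_b]^d:\|v_b\|_1\le a_bQ\}.
\]
An instance is specified by $J$ and injections
$\sigma_b:\{1,\dots,Q\}\to\{1,\dots,d\}$. The set $X$ depends on neither. Let
$z_{b,0}=1$ and $z_{b,i}=v_{b,\sigma_b(i)}/a_b$, and define
\[
 P_{b,k}=a_b^2\sum_{i=1}^{\min\{k,N_b\}}\psi(z_{b,i-1})z_{b,i},
 \qquad P_b=P_{b,N_b}.
\]
Let $\phi(t)=t^2/2$ for $t\le\gamma$ and $\phi(t)=\gamma t-\gamma^2/2$
otherwise. Define
\[
 h(x)=\gamma(R-s)+\phi(R)-\phi(\|y\|)+2u+w-w\chi_J-\sum_b\chi_bP_b .
\]
Take $g=f=\lambda\max\{h,0\}$ on $X$, and $+\infty$ elsewhere. The constant
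$\lambda\le\min\{1/4,\rho\}$ will depend only on $(\rho,L)$. Set
$c_0=\lambda/10$.

The function $h$ is $C^1$ and piecewise smooth. Almost everywhere on $X$,
\[
 0\le P_b\le a_b^2N_b\le R^2/32,\qquad
 \|\nabla P_b\|\le5a_b\sqrt{N_b},\qquad\|\nabla^2P_b\|\le16,
\]
and $\|\nabla\chi_b\|\le4/R$, $\|\nabla^2\chi_b\|\le8/R^2$. At most three
blocks contribute at any point. Hence $\nabla h$ is Lipschitz on $X$ with an
absolute constant, and $g$ is $\rho$-weakly convex for small $\lambda$.

Also $h\le3\gamma R$, so $f\le\gamma R$ on $X$. If $s=R$, $y=Re_J$, and all
$2N$ chain variables of the fast block of $J$ equal one, then $h\le0$. Thus
$f^\star=0$.

\subsection{Oracle}

If $h(x)\le0$, the oracle returns $0$. Otherwise, let
\[
 k_b=\max\{0\le i\le N_b:z_{b,i}>1/2\}.
\]
Then $P_b$ and $P_{b,k_b+1}$ have the same value and gradient at $x$. Draw
independent coins $\xi_b\sim\mathrm{Ber}(a_b^2)$, and put
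\[
 \widehat P_b=P_{b,k_b}+\varepsilon^2\mathbf 1_{b=0},\qquad
 \widetilde P_b=\widehat P_b+a_b^{-2}\xi_b\,(P_{b,k_b+1}-\widehat P_b).
\]
Draw one more coin $\zeta$. Its mean is $\gamma^2(1+16w/(\gamma R))$ if
$|y_J|>R/2$, and $\gamma^2$ otherwise. The variable
\[
 \omega=\frac{\gamma R}{16}\Bigl(\frac{\zeta}{\gamma^2}-1\Bigr)
\]
has mean $w$ in the first case and $0$ in the second. Form $\widetilde h$ from
$h$ by replacing each $P_b$ with $\widetilde P_b$, and $w\chi_J$ with
$\omega\sum_{j\ge1}\chi_j$. The oracle returns $\lambda\nabla\widetilde h(x)$,
with the indices and coins held fixed in the differentiation.

We also allow \emph{routing noise}, used in Appendix~\ref{app:route}. This is
an independent zero-mean vector of norm at most $\lambda\gamma$, added only
where $y=0$. Its law may depend on the query, but not on $(J,\sigma)$.

Where $h>0$, the mean answer is $\lambda\nabla h(x)\in\partial g(x)$. The
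gradient of $\chi_b(P_{b,k_b+1}-\widehat P_b)$ has norm at most $6a_b$. After
multiplication by $a_b^{-2}\xi_b$, its second moment is at most $36$. Further,
$(4/R)^2\E\omega^2\le1$, and the remaining terms of $\nabla\widetilde h$ are
bounded by an absolute constant. Hence $\E\|G\|^2\le L^2$ for small $\lambda$.

\paragraph{Proof of (ii).}
At the query, $\widetilde P_b\ge0$ for $b\ne0$. The added constant in
$\widehat P_0$ ensures $\widetilde P_0\le\widehat P_0\le2H$. Also
$\omega\ge-\gamma R/16$. If $y_{-J}=0$ and $|y_J|\ge\gamma$, then
$\nabla_y\widetilde h$ is a multiple of $e_J$, and
\[
 -\sgn(y_J)\,\partial_{y_J}\widetilde h
 \ge\gamma-\frac4R\Bigl(\frac{\gamma R}{16}+2H\Bigr)\ge\frac\gamma4 .
\]
Projection acts separately on the factors of $X$, and on this axis it clips
$y_J$ to $[-R,R]$. So a step keeps $y_{-J}=0$ and cannot decrease $|y_J|$. \qed

\subsection{The KL inequality}

If $h(x')>0$ and $e$ is a feasible direction at the proximal point $x'$,
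first-order optimality gives
\begin{equation}\label{eq:slope}
 S(x)\|e\|\ge-\lambda\langle\nabla h(x'),e\rangle .
\end{equation}
Call block $b$ \emph{incomplete} if $z_{b,i}<1$ for some $i\le N_b$. Increasing
the coordinate of the first such $i$ raises $P_b$ at rate at least $a_b$. If the
block's $\ell_1$ constraint is tight, then $Q>N_b$ shows that some coordinate
absent from $P_b$ is positive. We may decrease that coordinate at the same
time. Hence
\begin{equation}\label{eq:chain}
 h(x')>0\text{ and $b$ incomplete at $x'$}\quad\Longrightarrow\quad
 S(x)\ge\lambda a_b\chi_b(y')/\sqrt2 .
\end{equation}

\paragraph{Proof of (i).}
Let $x\in\cV_J$ and $S=S(x)$. If $S\ge c_0\gamma$, then \eqref{eq:KL} follows
from $F(x)\le\gamma R$ and \eqref{eq:KLcond}. Assume $S<c_0\gamma$, so that
$\|x-x'\|\le\gamma/20$. By \eqref{eq:F},
$F(x)\le\max\{2f(x'),S^2/(2\rho)\}$. For the second term,
\[
 c\Bigl(\frac{S^2}{2\rho}\Bigr)^\theta
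 \le c(\gamma R)^\theta\Bigl(\frac{S}{c_0\gamma}\Bigr)^{2\theta}\le S .
\]
It remains to prove $c(2f(x'))^\theta\le S$ when $h(x')>0$.

First, $s'=R$, since otherwise \eqref{eq:slope} gives $S\ge\lambda\gamma$. Thus
$s>R/2$, and the definition of $\cV_J$ yields
$|y_J'|\ge3\gamma/4+4\|y'_{-J}\|$.

Next we show that $y'=\pm Re_J$. Suppose not. If $\|y'\|_1<R$, take
$e=\sgn(y_J')e_J$. Otherwise choose $k\ne J$ with $y_k'\ne0$, and take
$e=\sgn(y'_J)e_J-\sgn(y_k')e_k$. Along this feasible direction, $\phi(\|y\|)$
grows at rate at least $(3\gamma/4)(3/\sqrt{17})\ge\gamma/2$. The gated terms
raise $h$ at rate at most $4H/R\le\gamma/4$. Then \eqref{eq:slope} gives
$S\ge\lambda\gamma/(4\sqrt2)>c_0\gamma$, a contradiction.

Consequently $\chi_J(y')=1$, and $h(x')$ equals $2u$ minus the two chain values
of arm $J$. Since $h(x')>0$, the fast block is incomplete. Also
$2f(x')\le4\lambda u\le u$. By \eqref{eq:chain}, \eqref{eq:scales}, and
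\eqref{eq:KLcond},
\[
 S\ge\lambda a/\sqrt2\ge c_0(u/n)^{1/4}\ge cu^\theta\ge c(2f(x'))^\theta .
\]
This proves (i). \qed

\subsection{The information bound}

We now prove (iii). Fix an algorithm, and draw the injections independently and
uniformly.

\paragraph{Simulated experiments.}
Call the central block always \emph{active}, and call the blocks of arm $i$
active when $|y_i|>R/2$. Inactive blocks do not affect the answer. Each block
has a counter $r_b$, initially zero. After each query, add $\xi_b$ to the
counter of every active block.

For $j=0,\dots,K$, let $\Prob_j$ be the experiment that answers by the formula
for $\lambda\nabla\widetilde h$, plus routing noise, with four changes:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item the sign of $h$ is never tested;
\item all fast blocks have length $N$;
\item the maximum defining $k_b$ is restricted to $i\le r_b$;
\item $\zeta$ has its larger mean exactly when $j\ge1$ and $|y_j|>R/2$.
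\end{itemize}
An answer depends on $\sigma_b$ only through its first $r_b$ values, where
$r_b$ is the updated counter. Given the past coins and these revealed values,
the other values remain uniform over the unused coordinates.

A query or the final output is a \emph{guess} if $z_{b,i}>1/2$ for some $b$ and
some $r_b<i\le Q$. A feasible $v_b$ has at most $2Q$ coordinates above $a_b/2$.
The probability of any guess is therefore at most
\[
 (T+1)(2K+1)\frac{2Q^2}{d-Q}=\frac1{10}.
\]

\paragraph{Choice of $J$.}
Let $T_j$ count the queries with $|y_j|>R/2$. Since $\sum_jT_j\le T$, some $J$
has $\E_0T_J\le n$. Let $\mathcal E$ be the event that there is no guess, all
slow counters (including the central one) end below $M$, and the final counters
satisfy
\[
 \sum_{b\text{ in arm }J}a_b^2r_b\le u/4 .
\]
By \eqref{eq:scales}, the slow counters have total mean at most
$2T\varepsilon^2\le M/160$ under $\Prob_0$. The displayed sum has mean at most
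$2a^4n\le u/40$. Markov's inequality gives $\Prob_0(\mathcal E)\ge7/10$.

The joint laws of the injections, the algorithm's seed, and all coins under
$\Prob_0$ and $\Prob_J$ differ only through $\zeta$ on queries in arm $J$. For
Bernoulli means $\pi=\gamma^2$ and $\pi'=\gamma^2+16\gamma w/R\le1/2$, the
relative entropy is at most
\[
 \frac{(\pi'-\pi)^2}{\pi'(1-\pi')}\le\frac{512w^2}{R^2}.
\]
By the chain rule, the relative entropy of $\Prob_0$ with respect to $\Prob_J$
is at most $512nw^2/R^2\le2/25$. Pinsker's inequality yields
$\Prob_J(\mathcal E)\ge1/2$.

\paragraph{Return to the true instance.}
Work on $\mathcal E$. Consider any point of $X$ within distance
$\varepsilon/4$ of a query or of the output. There is no guess, so at this point
\[
 \sum_{i>r_b}\psi(z_{b,i})\le4\Bigl(\frac{\varepsilon}{4a_b}\Bigr)^2\le\frac14 .
\]
Hence the true chains satisfy $P_b\le a_b^2(r_b+5/4)$. The two chains of arm $J$
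total at most $u/4+5a^2/2\le u/2$. Those of any other arm total at most $u+H$,
and $P_0\le H$. Since the gates sum to one,
\begin{equation}\label{eq:positive}
 h\ge2u+w-\max\{w+u/2,\ u+H\}\ge u/2>0 .
\end{equation}
Run the true instance $(J,\sigma)$ with the same randomness as $\Prob_J$. By
induction over the queries, the two runs coincide on $\mathcal E$. Indeed,
$h>0$ at each query, the indices $k_b$ agree, and the fast counter of $J$ never
exceeds $N/4$.

Let $x'$ be the proximal point of the output $\widehat x$. If
$\|x'-\widehat x\|>\varepsilon/4$, then $S(\widehat x)>\rho\varepsilon/2$.
Otherwise \eqref{eq:positive} holds at $x'$, and every slow block has
$z_{b,M}\le3/4$ there. One slow block has gate at least $1/2$, so
\eqref{eq:chain} gives $S(\widehat x)\ge\lambda\varepsilon/(2\sqrt2)$.

Thus $S(\widehat x)\ge\lambda\varepsilon/3$ with probability at least $1/2$. By
averaging, this holds for some fixed $\sigma$. Finally, apply \eqref{eq:scales}
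and $H\ge\frac12\min\{Ku,u+w\}$. \qed

\subsection{Lower bound in Theorem~\ref{thm:multi}}

Take $\gamma=R/4$, with $R\le1$ a constant so small that $\gamma R\le\Delta$ and
$c(\gamma R)^\theta\le c_0\gamma$. This is possible because $\theta>1/2$. Set
$u=c_0^4u_n(\kappa)$ and $w=R/(80\sqrt n)$. Then \eqref{eq:KLcond} holds, and so
does \eqref{eq:param} once $n=T/K$ exceeds a constant.

Use the starts $(0,Re_j/2,0)$ and no routing noise. By (ii), the run from start
$J$ remains in $\cV_J$. By (i), it satisfies the promise. Part (iii) gives the
rate associated with \eqref{eq:multiH}. \qed

\section{Embedding the Restart Grid}\label{app:route}

This appendix proves Theorem~\ref{thm:lower}. All runs now start at $x_0=0$.

\subsection{Routing by step size}

\begin{lemma}\label{lem:route}
Let $\mathcal A_1,\dots,\mathcal A_K$ be disjoint finite subsets of
$[\alpha_{\min},1/\lambda]$, and suppose
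$R\ge4\gamma\log(e/(\lambda\alpha_{\min}))$. There is a routing noise such
that, on every instance, each path of projected subgradient steps from $0$ with
sizes in $\mathcal A_J$ stays in $\cV_J$.
\end{lemma}

\begin{proof}
Where $y=0$ and $s=\lambda\gamma\alpha$ with $\alpha\in\mathcal A_j$, add
$\pm\lambda\gamma e_j$ with a fair sign. Note that $h\ge2u+w-H>0$ whenever
$\|y\|<\gamma$.

The first step lands at a point of this kind with $j=J$. After the second step,
$s\le2\gamma$, $y_{-J}=0$, and $|y_J|\ge\lambda\gamma\alpha_{\min}$. While
$|y_J|<\gamma$, a further step of size $\alpha$ keeps $y_{-J}=0$. It multiplies
$y_J$ by $1+\lambda\alpha\ge e^{\lambda\alpha/2}$ and raises $s$ by at most
$\lambda\gamma\alpha$. Every iterate with $|y_J|<\gamma$ therefore has
\[
 s\le2\gamma\log(e/(\lambda\alpha_{\min}))\le R/2 .
\]
Once $|y_J|\ge\gamma$, Proposition~\ref{prop:hard}(ii) applies.
\end{proof}

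Every iterate of a restart run is the endpoint of such a path. A stage may
return its starting point, so the first step of the path may come from any
stage. We therefore need schedules with no step size in common.

\subsection{Many schedules with disjoint step sizes}

We use two classical facts. The number $e^q$ is irrational for rational
$q\ne0$. Also, $\log2$ has finite irrationality measure \citep{marco}: there is
$C$ such that
\begin{equation}\label{eq:irr}
 |i\log2+j|\ge(2+|i|)^{-C}\qquad\text{for all integers }(i,j)\ne(0,0).
\end{equation}

\begin{lemma}\label{lem:disjoint}
Fix an interval $I\subset[1/2,1]$ of positive length, $\beta\in(0,r_\Delta)$,
and $\eta>0$. For each grid exponent $\theta\in I$, choose any
$0<c_\theta\le T^{-\eta}$. Consider the descriptions $(\theta,c_\theta,\Delta)$
with $\Delta=2^jT^{-r_\Delta}\in[T^{-\beta},1]$. For large $T$, at least
$c_1\log^2T$ of them have pairwise disjoint sets of step sizes. Here $c_1>0$
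depends only on $(I,\beta)$.
\end{lemma}

\begin{proof}
For stage $k$ of one description, write $D=D_k$ and
$Y=16e\rho L^2c_\theta^{-4}D^{-p}\gtrsim T^{4\eta}$. Then $t_k+1=Y+\varsigma$
with $\varsigma\in[1,2)$. In this proof, primes refer to a stage of a second
description. Equal step sizes, which we call a \emph{collision}, mean that
$(Y+\varsigma)/D=(Y'+\varsigma')/D'$.

In a collision, $D/D'$ is rational. So are $\Delta/\Delta'$, $\theta$, and
$\theta'$. It follows that $k/\theta=k'/\theta'$ and $D/D'=\Delta/\Delta'$.
Moreover, $\Xi=\log\frac{Y/D}{Y'/D'}$ satisfies
\begin{align}
 \Xi&=4\log(c_{\theta'}/c_\theta)+4\theta'\log\Delta'-4\theta\log\Delta+k-k',
 \label{eq:Xi1}\\
 \Xi&=\log(1+\varsigma'/Y')-\log(1+\varsigma/Y).\label{eq:Xi2}
\end{align}
In particular $|\Xi|\le T^{-\eta}$. If $\theta=\theta'$, then $k=k'$, and
\eqref{eq:Xi1} forces $\Delta=\Delta'$.

Now fix $\theta\ne\theta'$, and compare two collisions for this pair. Since
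$4\theta\mu$ and $4\theta'\mu$ are integers, \eqref{eq:Xi1} gives
\[
 \mu(\Xi_1-\Xi_2)=i\log2+\mu\bigl[(k_1-k_1')-(k_2-k_2')\bigr]
\]
with an integer $i=O(\log^2T)$. The left side has size at most
$2\mu T^{-\eta}$, so \eqref{eq:irr} forces both $i$ and the bracket to vanish.
All collisions for this pair thus share $\Xi$ and $k-k'$. Because
$k/\theta=k'/\theta'$, they also share $(k,k')$. By \eqref{eq:Xi1}, any one of
$\Delta$, $\Delta'$, and $\Delta/\Delta'$ then determines the collision.

At most five collisions have $1/4\le\Delta/\Delta'\le4$. If
$\Delta/\Delta'\ge8$, then $Y\ge7Y'$, and \eqref{eq:Xi2} gives
$1/(2Y')\le\Xi\le2/Y'$. This fixes $Y'$ within a factor of four and leaves at
most three values of $\Delta'$. The case $\Delta'/\Delta\ge8$ is symmetric.
Hence each pair of exponents has at most eleven collisions.

Join two descriptions if they collide. The graph has $\Theta(\log^2T)$ vertices
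and $O(\log^2T)$ edges. Its average degree is bounded, so a constant fraction
of its vertices form an independent set.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Shrink $I$ to an interval $[\theta_-,\theta_+]$ inside $(1/2,3/4)$ (the
\emph{low case}) or inside $(3/4,1)$ (the \emph{high case}). If it is short
enough, a number $\beta_1$ just below $1/p_{\theta_+}$ satisfies
\[
 1-4r_c<\beta_1p_\theta<1\qquad(\theta\in I),
\]
with $\beta_1>1/2$ in the low case. Choose
$0<\beta<\min\{r_\Delta,\beta_1,1/4\}$, and require $\beta<\beta_1-1/2$ in the
low case. With $c_1$ from Lemma~\ref{lem:disjoint}, set
\[
 K=\lfloor c_1\log^2T\rfloor,\qquad u=T^{-\beta_1},\qquad
 \gamma=T^{-\beta\theta_-},\qquad R=T^{-\beta(1-\theta_-)}.
\]
Take $w=Ku$ in the low case and $w=0$ in the high case. Then
$\gamma R=T^{-\beta}$, and $R/\gamma$ is a positive power of $T$. In the low
case, $w\sqrt n=\sqrt K\,T^{1/2-\beta_1}=o(R)$. Comparing powers of $T$ verifies
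the rest of \eqref{eq:param} for large $T$.

For each grid exponent in $I$, let $c_\theta$ be the largest grid constant not
exceeding
\[
 c_0(nu^{p_\theta})^{-1/4}=T^{(\beta_1p_\theta-1)/4+o(1)}.
\]
This number lies in the declared range and is at most $T^{-\eta}$ for a fixed
$\eta>0$. Both conditions in \eqref{eq:KLcond} therefore hold for large $T$.
Lemma~\ref{lem:disjoint} supplies grid descriptions $\kappa_1,\dots,\kappa_K$
with disjoint sets of step sizes. Each has $u_n(\kappa_j)\asymp u$ and
$\Delta\ge\gamma R$. Each is affordable, because
\[
 A_{\kappa_j}\lesssim n(u/\Delta)^p\le T^{1-(\beta_1-\beta)}.
\]

Let $\mathcal A_j$ contain the step sizes that $\kappa_j$ uses with cap $T$.
From $t_k\le T$ we get $D_k\gtrsim1/T$, so these sizes satisfy
$T^{-1}\lesssim\alpha\lesssim T^{-2\eta}$. Lemma~\ref{lem:route} thus applies
for large $T$. Also $0<F(0)\le\gamma R\le\Delta$. By
Proposition~\ref{prop:hard}(i), $\kappa_J$ is valid on every instance with
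distinguished index $J$.

Finally, apply Proposition~\ref{prop:hard}(iii) and \eqref{eq:bench}. With
probability at least $1/2$,
\[
 S(\widehat x)\gtrsim
 \begin{cases}
 (Ku/T)^{1/4}\asymp K^{\nu_\theta}\,\cR_T(\kappa_J)&\text{in the low case},\\
 (u/T)^{1/4}\asymp K^{1/(4p_\theta)}\,\cR_T(\kappa_J)&\text{in the high case}.
 \end{cases}
\]
Since $K\asymp\log^2T$ with constants depending on $I$, both expressions are of
order $\Lambda_T(\theta)\,\cR_T(\kappa_J)$. \qed

\end{document}
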